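# A Short Proof of the Duality Relation for Variational Problems with Linear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\ge 0$ be a convex $C^1$ integrand of linear growth, and consider the Dirichlet problem $\int_\Omega f(\nabla u)\,dx\to\min$ on a bounded open set. We give an elementary proof that, for every generalized minimizer $u\in BV(\Omega;\mathbb R^N)$, the field $\nabla f(\nabla^a u)$ is the unique solution of the dual problem. Here $\nabla^a u$ is the density of the absolutely continuous part of $\nabla u$. This known statement contains Bildhauer's duality theorem for degenerate problems. The proof consists of one cut-off construction, Jensen's inequality and Fatou's lemma. It needs no regularity theory, no relaxed functional, no Reshetnyak theorem and no abstract duality theorem.

*AMS Subject Classification:* 49N15, 49J45

*Key words:* linear growth, convex duality, generalized minimizers, degenerate integrands

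## 1 Introduction

For a convex integrand $f$ of linear growth, minimizing sequences of

$$(\mathcal P)\qquad J(w)=\int_\Omega f(\nabla w)\,dx\ \to\ \min\quad\text{in }\ \mathcal C:=u_0+\mathring W^1_1(\Omega;\mathbb R^N)$$

need not have cluster points in $\mathcal C$. One therefore works with the set of generalized minimizers

$$\mathcal M:=\big\{u\in BV(\Omega;\mathbb R^N):\ u_k\to u\text{ in }L^1\text{ for some }J\text{-minimizing sequence }\{u_k\}\subset\mathcal C\big\},$$

or with the dual problem

$$(\mathcal P^*)\qquad R(\tau):=\inf_{w\in\mathcal C}l(w,\tau)\ \to\ \max\quad\text{in }\ L^\infty(\Omega;\mathbb R^{nN}),$$

where

$$l(w,\tau):=\int_\Omega\big(\tau:\nabla w-f^*(\tau)\big)\,dx,\qquad f^*(Q):=\sup_{P\in\mathbb R^{nN}}\{P:Q-f(P)\}.$$

The link between $u\in\mathcal M$ and the dual solution $\sigma$ is the duality relation

$$\sigma=\nabla f(\nabla^a u)\quad\text{almost everywhere in }\Omega. \tag{1.1}$$

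Bildhauer [Bi, Theorem 3.1] proved (1.1) for a class of strictly convex $C^2$ integrands whose Hessian may vanish at the origin, modelled on $(1+|P|^k)^{1/k}$, $k>2$. In his theorem $u$ is a cluster point of the solutions of quadratically regularized problems. At non-degenerate points he uses earlier work based on the partial regularity theory of [AG]. At degenerate points he combines local $W^1_2$ bounds for the regularized stresses, information on the range of $\sigma$, the theorems of Egoroff and Lusin, a local approximation lemma and the representation formula of [GS].

The question whether (1.1) holds for every $u\in\mathcal M$, raised in [Bi, Remark 3.2], has since been answered. The closest work to ours is that of Beck and Schmidt [BS], who characterize all primal and dual extremals, even for non-smooth integrands and unbounded domains. Their route to (1.1) goes through the extension of $J$ to $BV$, strict approximation, Reshetnyak's continuity theorem and the formula $\inf J=\sup R$. Another route starts from the relaxed functional on $BV$ and verifies that $\nabla f(\nabla^a u)$ is a dual maximizer; see [MT] for a related problem. Koch and Kristensen [KK] obtain $\operatorname{div}\nabla f(\nabla^a u)=0$ without an upper growth bound, using a representation formula and generalized Young measures.

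These arguments all identify the energy carried by the singular part of $\nabla u$. The point of this note is that (1.1) does not require this. We paste a mollification of $u$ into a given minimizing sequence and compare the resulting energy directly with that of the sequence. This yields a minimizing sequence whose gradients converge to $\nabla^a u$ almost everywhere. Fatou's lemma then gives (1.1). It also gives the existence and uniqueness of $\sigma$ and the equality $\inf J=\max R$, so none of these has to be quoted.

The individual devices have precedents. To our knowledge, the idea of deriving (1.1) from Fenchel's inequality along a minimizing sequence with almost everywhere convergent gradients belongs to [BS]. Combining mollification with Jensen's inequality goes back at least to Serrin [Se], and joining two functions by a cut-off is standard in $\Gamma$-convergence (see [DM]). In a quasiconvex setting, Gmeineder and Kristensen [GK, Section 8] improve the convergence of recovery sequences to obtain the Euler–Lagrange system without a measure representation. Our contribution is the short proof of (1.1) in Section 3.

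## 2 Preliminaries

Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $u_0\in W^1_1(\Omega;\mathbb R^N)$. The following hypotheses are in force throughout.

**ASSUMPTION 2.1** *The integrand $f:\mathbb R^{nN}\to[0,\infty)$ is convex and of class $C^1$. There are constants $A,a>0$ and $b\in\mathbb R$ with*

$$|\nabla f(P)|\le A\quad\text{and}\quad f(P)\ge a|P|+b\qquad\text{for all }P\in\mathbb R^{nN}.$$

**REMARK 2.2**

i) Every integrand admitted in [Bi, Assumption 2.1] satisfies these conditions.

ii) The coercivity bound serves only to produce generalized minimizers. It bounds the gradients of a minimizing sequence $\{u_k\}$ in $L^1$, so every $L^1$-cluster point lies in $BV$, hence in $\mathcal M$. Cluster points exist by the theorems of Poincaré and Rellich, applied to $u_k-u_0$ extended by zero to a ball.

We write $m:=\inf_{\mathcal C}J\in[0,\infty)$ and introduce the defect in Fenchel's inequality,

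$$G(P,Q):=f(P)+f^*(Q)-P:Q\ \in[0,\infty].$$

It vanishes precisely when $P$ maximizes the concave $C^1$ function $Z\mapsto Z:Q-f(Z)$. Thus

$$G(P,Q)=0\iff Q=\nabla f(P). \tag{2.1}$$

Since $f^*$ is lower semicontinuous and $f^*\ge-f(0)$, the Lagrangian $l$ is well defined with values in $[-\infty,\infty)$, and

$$\int_\Omega G(\nabla w,\tau)\,dx=J(w)-l(w,\tau)\qquad\text{for }w\in\mathcal C,\ \tau\in L^\infty(\Omega;\mathbb R^{nN}). \tag{2.2}$$

Fix an even function $\rho\in C_0^\infty(B_1(0))$ with $\rho\ge0$ and $\int\rho\,dx=1$. Put $\rho_\varepsilon:=\varepsilon^{-n}\rho(\cdot/\varepsilon)$ and $v^\varepsilon:=\rho_\varepsilon*v$, where $v$ is extended by zero outside $\Omega$.

We need one fact about $u\in BV(\Omega;\mathbb R^N)$. Let $\nabla u=\nabla^a u\,dx+\nabla^s u$ be the Lebesgue decomposition of its gradient. Then

$$\nabla u^\varepsilon(x)\to\nabla^a u(x)\quad\text{as }\varepsilon\to0,\quad\text{for almost all }x\in\Omega. \tag{2.3}$$

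Indeed, for $\varepsilon<\operatorname{dist}(x,\partial\Omega)$ we have

$$|\nabla u^\varepsilon(x)-\nabla^a u(x)|\le\frac{\|\rho\|_\infty}{\varepsilon^{n}}\Big(\int_{B_\varepsilon(x)}|\nabla^a u(y)-\nabla^a u(x)|\,dy+|\nabla^s u|\big(B_\varepsilon(x)\big)\Big).$$

Lebesgue's differentiation theorem for integrable functions and for singular measures [Ru, Chapter 7] states that the right-hand side tends to zero almost everywhere.

## 3 Main Theorem

**THEOREM 3.1** *Let Assumption 2.1 hold. Then $(\mathcal P^*)$ has exactly one solution $\sigma$. It satisfies $R(\sigma)=m$, and for every $u\in\mathcal M$*

$$\sigma(x)=\nabla f\big(\nabla^a u(x)\big)\quad\text{for almost all }x\in\Omega.$$

The proof rests on the choice of a good minimizing sequence.

**PROPOSITION 3.2** *For every $u\in\mathcal M$ there is a sequence $\{w_j\}\subset\mathcal C$ such that $J(w_j)\to m$ and $\nabla w_j\to\nabla^a u$ almost everywhere in $\Omega$.*

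**Proof of Proposition 3.2.** Choose $u_k\in\mathcal C$ with $u_k\to u$ in $L^1$ and $J(u_k)\to m$. Fix $\eta\in C_0^\infty(\Omega)$ with $0\le\eta\le1$, and let $0<\varepsilon<\operatorname{dist}(\operatorname{spt}\eta,\partial\Omega)$. The function

$$v_k:=(1-\eta)u_k+\eta\,u^\varepsilon$$

belongs to $\mathcal C$, since $v_k-u_k$ is of class $W^1_1$ and has compact support in $\Omega$. Its gradient is

$$\nabla v_k=(1-\eta)\nabla u_k+\eta\nabla u^\varepsilon+(u^\varepsilon-u_k)\otimes\nabla\eta .$$

As $f$ is $A$-Lipschitz and convex,

$$J(v_k)\le\int_\Omega(1-\eta)f(\nabla u_k)\,dx+\int_\Omega\eta f(\nabla u^\varepsilon)\,dx+A\int_\Omega|\nabla\eta|\,|u^\varepsilon-u_k|\,dx. \tag{3.1}$$

For fixed $\varepsilon$, the gradients $\nabla u_k^\varepsilon$ converge uniformly to $\nabla u^\varepsilon$, because $u_k\to u$ in $L^1$. On $\operatorname{spt}\eta$, Jensen's inequality gives $f(\nabla u_k^\varepsilon)\le\rho_\varepsilon*f(\nabla u_k)$. Moving the convolution onto $\eta$ by Fubini's theorem, we obtain, as $k\to\infty$,

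$$\int_\Omega\eta f(\nabla u^\varepsilon)\,dx=\int_\Omega\eta f(\nabla u_k^\varepsilon)\,dx+o(1)\le\int_\Omega\eta^\varepsilon f(\nabla u_k)\,dx+o(1).$$

Since $f\ge0$, the first two integrals in (3.1) therefore add up to at most $(1+\|\eta^\varepsilon-\eta\|_\infty)J(u_k)+o(1)$. Hence

$$\limsup_{k\to\infty}J(v_k)\le m+m\,\|\eta^\varepsilon-\eta\|_\infty+A\int_\Omega|\nabla\eta|\,|u^\varepsilon-u|\,dx. \tag{3.2}$$

For fixed $\eta$, the right-hand side tends to $m$ as $\varepsilon\to0$.

Given $j\in\mathbb N$, first choose $\eta$ equal to $1$ on $\Omega_j:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>1/j\}$. By (3.2) we can then choose $\varepsilon=\varepsilon_j<1/j$, and after that $k$, so that $w_j:=v_k$ satisfies $J(w_j)<m+1/j$. On the open set $\Omega_j$ we have $w_j=u^{\varepsilon_j}$. These sets increase to $\Omega$, so (2.3) gives $\nabla w_j\to\nabla^a u$ almost everywhere. ∎

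**Proof of Theorem 3.1.** Take any $u\in\mathcal M$, which is non-empty by Remark 2.2, and let $\{w_j\}$ be as in Proposition 3.2.

*Step 1: $R\le m$, and equality is possible only at $\nabla f(\nabla^a u)$.* Let $\tau\in L^\infty(\Omega;\mathbb R^{nN})$. By Fatou's lemma, (2.2) and $l(w_j,\tau)\ge R(\tau)$,

$$0\le\int_\Omega G(\nabla^a u,\tau)\,dx\le\liminf_{j\to\infty}\big(J(w_j)-l(w_j,\tau)\big)\le m-R(\tau).$$

Thus $R(\tau)\le m$. If $R(\tau)=m$, then $\tau=\nabla f(\nabla^a u)$ almost everywhere by (2.1).

*Step 2: the bounded field $\sigma:=\nabla f(\nabla^a u)$ satisfies $R(\sigma)\ge m$.* For $0<t<1$ consider the continuous function

$$D_t(P,Z):=f(P)-f(Z)-\frac{f\big(Z+t(P-Z)\big)-f(Z)}{t}.$$

It is non-negative by convexity. By (2.1) we have $f^*(\nabla f(Z))=Z:\nabla f(Z)-f(Z)$, so that

$$\lim_{t\to0}D_t(P,Z)=f(P)-f(Z)-\nabla f(Z):(P-Z)=G\big(P,\nabla f(Z)\big).$$

Let $w\in\mathcal C$. The function $w_j+t(w-w_j)$ lies in $\mathcal C$ and hence has energy at least $m$. Therefore

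$$\int_\Omega D_t(\nabla w,\nabla w_j)\,dx\le J(w)-J(w_j)+\frac{J(w_j)-m}{t}.$$

Fatou's lemma, applied first as $j\to\infty$ and then as $t\to0$, yields

$$\int_\Omega G(\nabla w,\sigma)\,dx\le J(w)-m. \tag{3.3}$$

By (2.2) this says $l(w,\sigma)\ge m$. Since $w\in\mathcal C$ was arbitrary, $R(\sigma)\ge m$.

The two steps show that $\max R=m$ and that $\nabla f(\nabla^a u)$ is the only maximizer. As $R$ does not depend on the choice of $u\in\mathcal M$, the theorem follows. ∎

**REMARK 3.3** Step 2 is included to make the proof self-contained. If the classical formula $\inf J=\max R$ (see [ET]) is taken as known, as it is in [Bi], then the proof ends after Step 1.

## 4 Application to the $\delta$-Regularization

We finally check that Theorem 3.1 covers the particular functions for which the theorem of [Bi] is formulated. As there, let $u_0\in W^1_2(\Omega;\mathbb R^N)$. For $0<\delta<1$ let $u_\delta$ be the minimizer of

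$$J_\delta(w):=\frac\delta2\int_\Omega|\nabla w|^2\,dx+J(w)\quad\text{in }\ u_0+\mathring W^1_2(\Omega;\mathbb R^N),$$

and put $\sigma_\delta:=\delta\nabla u_\delta+\nabla f(\nabla u_\delta)$.

**COROLLARY 4.1** *Let Assumption 2.1 hold, let $u_0\in W^1_2(\Omega;\mathbb R^N)$, and let $\sigma$ be the solution of $(\mathcal P^*)$.*

*i) Every $L^1$-cluster point $u^*$ of $u_\delta$ as $\delta\to0$ belongs to $\mathcal M$. In particular, $\sigma=\nabla f(\nabla^a u^*)$ almost everywhere.*

*ii) If in addition $f\in C^2$ and $D^2f(P)(Q,Q)\le M|Q|^2$ for some $M>0$ and all $P,Q$, then $\sigma_\delta\to\sigma$ in $L^2(\Omega;\mathbb R^{nN})$.*

**Proof.** For $\varphi\in C_0^\infty(\Omega;\mathbb R^N)$ we have

$$m\le J(u_\delta)\le J_\delta(u_\delta)\le J_\delta(u_0+\varphi)\to J(u_0+\varphi)\quad\text{as }\delta\to0.$$

The infimum of $J(u_0+\varphi)$ over all such $\varphi$ equals $m$, because $J$ is continuous on $W^1_1$. Hence $J(u_\delta)\to m$ and $\delta\int_\Omega|\nabla u_\delta|^2dx\to0$. Now i) follows from Remark 2.2 and Theorem 3.1.

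For ii), Taylor's formula gives, for all $P,Q,H\in\mathbb R^{nN}$,

$$G(P,Q)\ge f(P)+Q:H-f(P+H)\ge\big(Q-\nabla f(P)\big):H-\tfrac M2|H|^2.$$

The choice $H=(Q-\nabla f(P))/M$ gives the familiar bound $|Q-\nabla f(P)|^2\le2M\,G(P,Q)$. So by (3.3),

$$\int_\Omega|\sigma-\nabla f(\nabla u_\delta)|^2\,dx\le2M\big(J(u_\delta)-m\big)\to0.$$

Since also $\delta\nabla u_\delta\to0$ in $L^2$, ii) follows. ∎

Part i) contains [Bi, Theorem 3.1]. The extra hypothesis of part ii) is among the assumptions of [Bi], so the weak limit of $\sigma_\delta$ considered there is indeed our $\sigma$.

The gradient of a strictly convex $C^1$ function is injective. Theorem 3.1 therefore also gives the identification of the degenerate sets in [Bi, Corollary 4.1], for all generalized minimizers.

**COROLLARY 4.2** *Let $f$ satisfy Assumption 2.1 and be strictly convex. Then, for every $u\in\mathcal M$, the sets $\{\nabla^a u=0\}$ and $\{\sigma=\nabla f(0)\}$ differ by a set of measure zero.*
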